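# The exponent of the planar multiterminal cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a planar graph with $n$ nodes, positive edge weights and $k$ terminals. The multiterminal cut problem asks for a lightest set of edges whose removal leaves no two terminals connected. For fixed $k$ the fastest known algorithms take time $n^{O(\sqrt k)}$, and the standard bound on planar treewidth puts their exponent at $3.182\sqrt k+O(1)$. We prove a structural theorem that relates the dual of an optimal cut to a recursive separator decomposition of the input. It gives an exact algorithm with running time $f(k)\,n^{\sqrt{3k}+O(1)}$. A second algorithm takes time $\tilde O(n^{3/2})$ for three terminals and $\tilde O(n^2)$ for four. Conversely, the exponent for four terminals is at least $3/2$ under the all-pairs shortest paths conjecture, and the exponent for $k$ terminals is at least $\sqrt{k/6}-1/2$ under the minimum weight clique hypothesis.

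## 1

Fix a graph $G=(V,E)$ whose edges carry positive weights, and a set $V'$ of $k$ of its $n$ nodes, the *terminals*. A *$V'$-cut* is a set of edges that meets every path between two distinct terminals. The *min $V'$-cut problem*, also known as multiterminal or multiway cut, asks for one of least weight. Dahlhaus et al. [8] showed that it is NP-hard for $k=3$, but polynomial on planar graphs for each fixed $k$.

Hartvigsen [17] proved that an optimal planar cut can be rebuilt from its at most $2k-4$ dual branch nodes, grouped by block, using a minimum spanning forest and a Gomory–Hu cut collection. The resulting time is $O(k4^kn^{2k-3}\log n)$ [17, Proposition 3.3]; the introduction of [17] quotes the exponent $2k-4$. Klein and Marx [19] reached $2^{O(k)}n^{O(\sqrt k)}$, and Marx [22] excluded $f(k)n^{o(\sqrt k)}$ under the Exponential Time Hypothesis. Later work extends the upper bound to multicuts on surfaces [7] and to terminals lying on few faces [24].

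These results fix the order of growth of the exponent, but not its value. The algorithms of [7, 19] run a dynamic program on the dual of the unknown cut and try about $n$ positions for each branch node. With a best tree decomposition, the exponent of this method is the treewidth of a plane graph with $k$ faces, plus a constant. The bound of Fomin and Thilikos [12], together with duality [5], makes this at most $3.182\sqrt k+O(1)$. For $k=3$ and $k=4$, enumeration of branch nodes combined with shortest path computations gives $\tilde O(n^2)$ and $\tilde O(n^3)$, where $\tilde O$ hides powers of $\log n$. We know of no better earlier bounds.

We prove three results for planar graphs. The algorithms are exact and deterministic, and arithmetic on weights is counted at unit cost.

The first is an algorithm with running time $f(k)\,n^{\sqrt{3k}+O(1)}$ (Theorem 3.2). This lowers the leading constant from $3.182$ to $\sqrt3<1.733$. The idea is that a path between two distant branch nodes passes through a small separator of the input, where it has only about $\sqrt n$ possible positions. Branch nodes may, however, lie close together on many different scales. Our structural theorem (Theorem 2.3) handles all scales at once. We have optimized neither the additive constant nor $f(k)$, which is larger than in [19]. The improvement is therefore for large fixed $k$.

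The second result is a running time of $\tilde O(n^{3/2})$ for $k=3$ and $\tilde O(n^2)$ for $k=4$ (Theorem 4.1). As far as we know, this is the first subquadratic bound for three arbitrarily placed terminals.

The third result limits further progress (Theorem 7.1). Under the all-pairs shortest paths (APSP) conjecture, four terminals cannot be handled in time $O(n^{3/2-\varepsilon})$. Under the minimum weight clique hypothesis, the best possible leading constant lies between $1/\sqrt6$ and $\sqrt3$.

Several of our tools are borrowed. Enumerating the shapes of the dual solution goes back to [8]. Arithmetic over GF(2) is used for this problem in [17], and the covering graph below is that of Erickson and Nayyeri [10]. Combining short level cuts with shortest paths is the method of Lipton and Tarjan [21]. Proposition 6.1 is a weighted relative of decomposition results of Gu and Tamaki [16] and of Cames van Batenburg et al. [6]. The latter obtain width $\max\{3d+\kappa+5,\,2d+2\kappa+1\}$ for 2-connected plane graphs of radius $d$ and face size at most $\kappa$.

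Section 2 sets up the notation and states the structural theorem. Sections 3 and 4 contain the two algorithms. The structural theorem is proved in Sections 5 and 6, and the lower bounds in Section 7.

## 2

We assume that $G$ is simple and connected and that $k\ge3$. Plane graphs are drawn on the sphere. The dual of a plane graph $M$ is $M^d$, and we identify their edge sets. For a node set $X$, $\delta(X)$ is the set of edges with exactly one end in $X$.

Regard the terminals $t_1,\dots,t_k$ as points in the faces of $G^d$. A *separation* is a set of edges that leaves no two of these points in a common region. Minimum separations of $G^d$ are exactly the min $V'$-cuts of $G$ [17, Proposition 2.1].

Subdivide $G^d$ barycentrically twice, avoiding the terminals. Share the weight of each old edge equally among its parts, and give the new edges prohibitively large weight. The result is a simple triangulation $D$ with $m=O(n)$ edges and minimum degree at least four. Its minimum separations are those of $G^d$.

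For each $i$, choose a path $Q_i$ in $D^d$ from the triangle containing $t_1$ to the one containing $t_i$. The *label* $\lambda(e)\in\mathrm{GF}(2)^k$ of an edge has $i$th coordinate 1 exactly when $e\in Q_i$. The label of a walk is the sum of the labels of its edges. Thus a cycle separates $t_i$ from $t_j$ if and only if coordinates $i$ and $j$ of its label differ.

The *cover* $\hat D$ has node set $V(D)\times\mathrm{GF}(2)^k$. For each edge $xy$ of $D$ and each $\gamma$, it has an edge of the same weight from $(x,\gamma)$ to $(y,\gamma+\lambda(xy))$. We say that $(x,\gamma)$ lies *above* $x$, and we write $(x,\gamma)+\gamma'=(x,\gamma+\gamma')$. These translations are automorphisms. Distance in $\hat D$ is denoted by $d$.

A *pattern* is a 2-connected cubic plane multigraph $H$ with at most $k$ faces, together with a vector $\ell(e)\in\mathrm{GF}(2)^k$ for each edge. It has at most $2k-4$ nodes. The smallest is the *theta graph*, with two nodes and three parallel edges. A *placement* is a map $p:V(H)\to V(\hat D)$, and its *cost* is
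$$\sum_{e=vw\in E(H)}d\big(p(v),\,p(w)+\ell(e)\big).$$
A family of at most $k$ patterns is *complete* if, for all $i\ne j$, some member has a cycle whose $\ell$-sum differs in coordinates $i$ and $j$. The number of such families depends only on $k$.

**Proposition 2.1.** *Choose a complete family and placements of its members with least total cost. The shortest paths that realize this cost project onto a minimum separation.*

**Proof.** A cycle of a placed pattern projects to a closed walk whose label is the $\ell$-sum of the cycle. Suppose coordinates $i$ and $j$ of this label differ. The edges that the walk uses an odd number of times decompose into cycles, and one of these separates $t_i$ from $t_j$. So every placed complete family gives a separation of weight at most its cost.

Conversely, a minimum separation has exactly $k$ regions and no bridge. It therefore has fewer than $k$ blocks, each with at most $k$ faces, and every two terminals are separated by a cycle in one block.

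Represent a block that is a cycle $C$ by a theta graph with vectors $\lambda(C),0,0$, placing both nodes at $(x,0)$ for some $x\in C$. In any other block, replace each path between consecutive nodes of degree at least three by an edge carrying its label. Then split the nodes of degree above three, respecting the embedding and using edges with vector $0$. Faces remain bounded by cycles, so this is a pattern. Place each node that arises from $x$ at $(x,0)$. The family is complete, and its cost is at most the weight of the separation. □

It remains to find a cheapest placement of a given pattern.

A *piece* is a set $P$ of edges of $D$, viewed as a subgraph. A node of $P$ is *interior* if all its edges are in $P$. The other nodes of $P$ form its *boundary* $\partial P$. We use the following evident fact in $D$ and in the cover.

(2.1) A walk from a node of $P$ to a node not interior to $P$ meets $\partial P$. Until it first does so, it uses only interior nodes and edges of $P$.

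The next statement is the recursive form of Frederickson's $r$-division [13, 18]. Each piece is divided in turn, with inherited boundary nodes counted as boundary.

**Proposition 2.2** ([13, 18]). *There is an absolute constant $c\ge2$ with the following property. For an integer $L\ge1$ and $q=m^{1/(2L)}$, one can find in polynomial time partitions $\mathcal P_0=\{E(D)\},\mathcal P_1,\dots,\mathcal P_L$ of $E(D)$, each refining the previous one. Each piece of $\mathcal P_j$ has at most $q^{2(L-j)}$ edges, at most $cq^{L-j}$ boundary nodes, and at most $cq^2$ children in $\mathcal P_{j+1}$.*

Put $K=L+1$. For $j<L$, the *portals* of $P\in\mathcal P_j$ are the boundary nodes of its children; they include $\partial P$. A piece of $\mathcal P_L$ is a single edge, and its portals are its two ends. In both cases there are at most $c^2q^{K-j}$ portals.

A *grading* of a pattern $H$ is a map $s:E(H)\to\{0,\dots,L\}$. For $1\le j\le L$, a *$j$-cluster* is a component of the graph $(V(H),\{e:s(e)\ge j\})$. Its *territory* is a thin closed neighborhood of it, together with all faces of $H$ whose boundaries it contains. We take the neighborhoods thinner as $j$ grows. Territories with equal $j$ are then disjoint, and those of nested clusters are nested.

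The boundary circles of the territories are called *rings*. An edge with $s(e)<j$ crosses the rings of $j$-clusters twice, once near each end. Every ring crosses $H$ at least twice, because $H$ is connected and has no bridge.

The *ring graph* $M$ is the union of $H$ and all rings, with a new node at every crossing. It arises from a subdivision of $H$ by adding ears, so it is 2-connected. Its edges along $H$ are called *segments*. The *depth* of a segment or face of $M$ is the number of territories that contain it. Define lengths by
$$\mu(e)=1\ \text{ for an edge of a ring},\qquad \mu(\sigma)=K-j\ \text{ for a segment of depth }j.$$
Every edge has length at most $K$, and $\mu(\delta(z))\le3K$ for every node $z$.

**Example.** One unit of length will cost a factor $q$ in running time. If $s\equiv0$, every node of $H$ has its own $L$ rings. An edge of $H$ can then be crossed at depth 0, with length $K$, and this costs about $\sqrt n$. If instead one edge has $s(e)=L$, its ends share their rings. Crossing $e$ from depth 0 to depth 0 then takes length $2L+1$ and costs about $n$.

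A *merge tree* on $Z\subseteq V(M)$ builds $Z$ from its singletons by repeatedly replacing two disjoint sets $X,Y$ by their union. The *interface* of such a merge is $\delta(X)\cup\delta(Y)$. The tree has *width at most $W$* if every interface is covered by at most five walks of $M^d$ whose total length is at most $W$.

We can now state the structural theorem. Its proof occupies Sections 5 and 6.

**Theorem 2.3.** *For every pattern, every $L\ge1$ and every grading, the ring graph $M$ has a merge tree on $V(M)$ of width at most $(\sqrt{12k}+35)K$.*

## 3

Fix a pattern $H$, an orientation of its edges, and a grading. An *assignment* gives each segment $\sigma$ a node $x_\sigma$ of $\hat D$. Its cost is a sum of terms, one for each node of $M$.

- A crossing with segments $\sigma,\tau$ contributes $d(x_\sigma,x_\tau)$.
- A node $v$ of $H$ contributes $\min_u\sum_{\sigma\ni v}d(x_\sigma,u+\ell_{v\sigma})$. Here $\ell_{v\sigma}=\ell(e)$ if $v$ is the head of the edge $e$ containing $\sigma$, and $\ell_{v\sigma}=0$ otherwise.

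By the triangle inequality, the minimizing nodes $u$ form a placement that costs no more than the assignment.

A *reading* of a walk in $M^d$ is a sequence of choices of the following kind. If the first face has depth $j$, choose a piece of $\mathcal P_j$. When the walk enters a territory, replace the current piece by one of its children. When it leaves a territory, replace the piece by its parent. When it crosses a segment $\sigma$, choose $x_\sigma$ above a portal of the current piece.

**Proposition 3.1.**

(3.1) *A walk of length $a$ has at most $c^L(2^kc^2)^a\,m\,q^a$ readings.*

(3.2) *For every placement $p$ there are a grading and an assignment $x^*$, of cost at most that of $p$, such that every walk in $M^d$ has a reading that agrees with $x^*$.*

**Proof of (3.1).** Suppose the walk starts at depth $j_0$, ends at depth $j_1$, enters a territory $i$ times and leaves one $o$ times. The pieces can be chosen in at most $(cq^2)^{j_0+i}$ ways, and
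$$2(j_0+i)=j_0+j_1+i+o\le 2L+i+o.$$
A segment $\sigma$ offers at most $2^kc^2q^{\mu(\sigma)}$ choices. Multiply these bounds and use $q^{2L}=m$. □

**Proof of (3.2).** For each node $v$ of $H$, pick an edge of $D$ at the node below $p(v)$. Let $P_j(v)$ be the piece of $\mathcal P_j$ that contains this edge. For $e=vw$, let $s(e)$ be the largest $j$ with $P_j(v)=P_j(w)$.

All nodes $v$ of a $j$-cluster have the same piece $P_j(v)$. Give each face and segment the piece of the innermost territory containing it, or $E(D)$ if there is none. These pieces change along a walk as a reading requires. It therefore suffices to put each $x^*_\sigma$ above a portal of the piece of $\sigma$.

Consider an edge $e$ directed from $v$ to $w$, and a shortest path from $p(v)$ to $p(w)+\ell(e)$. (If there is none, $p$ has infinite cost and any choice of portals will do.) If $s(e)=L$, then $e$ is a single segment, and we give it $p(v)$.

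Otherwise write $s=s(e)$. The segments of $e$ have depths $L,\dots,s+1,s,s+1,\dots,L$. For $j>s$, let $a_j$ be the first node of the path above $\partial P_j(v)$, and let $b_j$ be the last node above $\partial P_j(w)$. By (2.1) these nodes exist and occur in the order $a_L,\dots,a_{s+1},b_{s+1},\dots,b_L$, with coincidences allowed. Give the segments the nodes
$$a_L,\dots,a_{s+1},\ a_{s+1},\ b_{s+1},\dots,b_L.$$
Each lies above a portal of the required piece. We have only subdivided shortest paths, so the cost does not increase. □

**Algorithm.** Min $V'$-cut by portals

*Input:* A connected plane graph $G$ with positive weights and $k\ge3$ terminals.

*Output:* A min $V'$-cut.

*Step 1:* Construct $D$, $\hat D$, all distances in $\hat D$, and the partitions of Proposition 2.2 for $L=\lceil\sqrt k\,\rceil$.

*Step 2:* For every pattern and every grading, do the following.

*Step 2a:* Find a merge tree and covering walks as in Theorem 2.3, by exhaustive search.

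*Step 2b:* For each merge, list the assignments to the segments of its interface that come from mutually consistent readings of its walks.

*Step 2c:* For a single node $z$, let $T_{\{z\}}$ be its cost term. For each merge in turn, compute a table $T_{X\cup Y}$ indexed by assignments to the segments in $\delta(X\cup Y)$. An entry is the least value of $T_X+T_Y$ over the listed assignments that extend it. Entries not produced are infinite and are not stored.

*Step 2d:* Trace back from $T_{V(M)}$ to obtain a placement.

*Step 3:* Keep the cheapest placement found for each pattern, and output the separation given by the cheapest complete family.

*End.*

**Theorem 3.2.** *The algorithm finds a min $V'$-cut of a planar graph in time $f(k)\,n^{\sqrt{3k}+34}$, for a computable function $f$.*

**Proof.** Induction on the merge tree gives two facts. First, every finite entry of $T_X$ is the sum of the cost terms of $X$ under some assignment that extends the entry. Second, for the grading and assignment of (3.2), the entry at $x^*$ is at most the sum of those terms under $x^*$. The second fact holds because the restriction of $x^*$ occurs in every list. Hence Step 2 finds a cheapest placement of each pattern, and Proposition 2.1 applies.

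The number of passes through Step 2, and the work in Step 2a, depend only on $k$. Let $W=(\sqrt{12k}+35)K$. By (3.1), a list has at most $m^5q^W$ members, up to a factor depending on $k$. Since $L\ge\max\{2,\sqrt k\}$,
$$q^W=m^{(\sqrt{3k}+17.5)(1+1/L)}\le m^{\sqrt{3k}+28}.$$
For fixed $k$, each member takes $O(n)$ time, including table lookups and the evaluation of cost terms. This dominates the remaining work. □

## 4

In this section $k\le4$.

**Theorem 4.1.** *A min $V'$-cut of a planar graph can be found in time $\tilde O(n^{3/2})$ if $k=3$, and in time $\tilde O(n^2)$ if $k=4$.*

We use the following known results.

(4.1) [15, Section 3 and Lemma 2] In time $\tilde O(n)$ one can build a binary tree of pieces of depth $O(\log n)$, with root $E(D)$ and single edges as leaves. The two children of a piece $P$ partition it and share $O(\sqrt{|P|})$ nodes. The boundary $\partial P$ lies on $O(1)$ regions of $P$.

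(4.2) [11, 4, 14] Let $J_1,J_2,\dots$ be edge-disjoint subgraphs of a plane graph with nonnegative weights, and let $B_i\subseteq V(J_i)$ lie on $O(1)$ regions of $J_i$. The complete graph on $B_i$, weighted by distances in $J_i$, can be built and preprocessed in time $\tilde O(|J_i|+|B_i|^2)$, independently of the others. Afterwards, Dijkstra's algorithm can be run on the union of these complete graphs and any $b$ further edges of nonnegative weight in time $\tilde O(b+\sum_i|B_i|)$.

(4.3) [3, 20] A triangulation with $O(n)$ nodes of an orientable surface of positive genus has a noncontractible cycle with $O(\sqrt n)$ nodes. For bounded genus, a shortest such cycle can be found in time $\tilde O(n)$.

From now on in this section, pieces are those of (4.1). If $P$ has children $C$ and $C'$, then $|\partial C|+|\partial C'|\le|\partial P|+O(\sqrt{|P|})$. By the triangle inequality, the Euclidean norm of the vector of boundary sizes grows by $O(\sqrt n)$ from one depth to the next. Consequently
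$$\sum_P|\partial P|^2=\tilde O(n).\tag{4.4}$$

Let $\hat P$ be the part of $\hat D$ above $P$, and let $d_P$ be distance in $\hat P$. Suppose that a piece $R$ is partitioned into pieces $C_i$, and let $B$ be the set of nodes above $\bigcup_i\partial C_i$. To *spread* a nonnegative vector $\pi$ indexed by $B$ is to replace it by the vector
$$x\mapsto\min_{y\in B}\big(\pi(y)+d_R(y,x)\big).$$

**Proposition 4.2.** *There are numbers $b_P\ge|\partial P|$ with $\sum_Pb_P^2=\tilde O(n)$ such that, after $\tilde O(n)$ preprocessing, every spread takes time $\tilde O(\sum_ib_{C_i})$.*

**Proof.** The boundary of a triangle of $D$ has label $0$ unless the triangle contains a terminal. Lifting the embedding of $D$ therefore embeds $\hat D$ in an orientable cover of the sphere that is branched only at the terminals. All its faces are triangles, except for $O(1)$ hexagons. The surface has $O(1)$ components, and by Euler's formula their genus is bounded. A region of $P$ has at most $2^k$ preimages, so the nodes above $\partial P$ lie on $O(1)$ regions of $\hat P$.

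Triangulate each hexagon from an auxiliary center. While some component has positive genus, cut it along a cycle given by (4.3), and close the two openings with discs triangulated from auxiliary centers. After $O(1)$ cuts only spheres remain. Discard the auxiliary edges and keep one copy of each edge of $\hat D$. This gives a planar graph $J$ with a set $\Xi$ of $O(\sqrt n)$ node copies. Identifying the copies of each node restores $\hat D$.

Let $J_P$ be the subgraph of $J$ above $P$. Let $B_P$ consist of its nodes that lie above $\partial P$ or belong to $\Xi$, and put $b_P=|B_P|$. The set $B_P$ lies on $O(1)$ regions of $J_P$. Indeed, in one cut, a region that misses the cycle stays connected. Every part of a region that meets the cycle becomes joined to one of the two new discs, and the new node copies lie on those discs. So each cut adds at most two regions to those needed.

Apart from $O(|\partial P|)$ nodes, $B_P$ consists of nodes of $\Xi$ above the interior of $P$. Pieces of equal depth have disjoint interiors, so (4.4) gives $\sum b_P^2=\tilde O(n)$. Preprocess every pair $(J_P,B_P)$ as in (4.2). To spread $\pi$, join copies of the same node by edges of weight zero, and attach a new source by edges with weights $\pi$. □

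We need two kinds of spread. A *local* spread uses a piece $P$ and its two children $C,C'$. It takes time $\tilde O(\beta_P)$, where $\beta_P=b_C+b_{C'}$. A *global* spread uses $R=E(D)$, partitioned into a piece $P$, its sibling, and the siblings of its ancestors. We call this partition the *cone* of $P$. It has $O(\log n)$ members, so a global spread takes time $\tilde O(\sqrt n)$.

To spread an array means to spread every line parallel to its first axis, then every line parallel to its second, and so on. The next recursion is in the style of Dreyfus and Wagner [9].

**Proposition 4.3.** *Let $a\in\{2,3\}$ and $\alpha:V(\hat D)\to[0,\infty]$. The tables*
$$S_P(x_1,\dots,x_a)=\min_{u\in V(\hat P)}\Big(\alpha(u)+\sum_{i=1}^a d_P(u,x_i)\Big),\qquad x_i\text{ above }\partial P,$$
*can be computed for all pieces $P$ in total time $\tilde O(n^{a/2})$.*

**Proof.** A leaf takes constant time. For any other piece $P$, enter the tables of its children in one array. Take minima where they overlap, and put $\infty$ where neither is defined. Spread this array locally.

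Every resulting entry is $\alpha(u)$ plus the weight of $a$ walks in $\hat P$ from some node $u$. Conversely, if $u$ lies above a child $C$, then by (2.1) each of its shortest paths to the $x_i$ begins with a path in $\hat C$ to a node above $\partial C$. So the result restricts to $S_P$. The time is $\tilde O(\beta_P^a)$, and $\sum\beta_P^a\le(\sum\beta_P^2)^{a/2}$. □

**Proof of Theorem 4.1.** By Proposition 2.1 it suffices to find a cheapest placement of each pattern. We compute its cost; the placement is recovered by recording minimizers. Since $D$ has minimum degree four, we may associate with the nodes $v$ of a cheapest placement $p$ distinct edges of $D$, each incident with the node below $p(v)$.

*The theta graph.* This is the only case when $k=3$. Let the vectors on its edges be $\ell_1,\ell_2,\ell_3$. Compute the tables of Proposition 4.3 with $a=3$ and $\alpha=0$. For each piece $P$ with children $C,C'$, evaluate
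$$\min_{x,y}\Big(S_C(x_1,x_2,x_3)+\sum_{i=1}^3d(x_i,y_i)+S_{C'}(y_1+\ell_1,y_2+\ell_2,y_3+\ell_3)\Big).$$
Each such value is at least the cost of some placement. By (2.1), the least cost is attained when $P$ is the smallest piece that contains both associated edges. The evaluation takes $O(\beta_P^2)$ global spreads for the cone of $C$. The total time is $\tilde O(\sqrt n\sum\beta_P^2)=\tilde O(n^{3/2})$.

*A 4-cycle with two opposite edges doubled.* Compute all distances in $\hat D$. Two opposite nodes $v,v'$ divide the pattern into two halves, each a doubled edge followed by a single edge. Fix the position of the first node of a half. The cost of the doubled edge is then a known function of the position of the middle node. One run of Dijkstra's algorithm, with these initial values, gives the cost of the half for every position of its last node. So both halves can be tabulated, and their sum minimized over $p(v)$ and $p(v')$, in time $\tilde O(n^2)$.

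*The graph $K_4$.* A minimal piece $P$ containing at least two associated edges contains exactly two, say those of $v_1$ and $v_2$. By (2.1), for $i\le2<j$ the path for $v_iv_j$ has a node $x_{ij}$ above $\partial P$. We try every piece and every choice of the pair $v_1,v_2$, and minimize $T(x)+T'(x)$ over the quadruples $x=(x_{ij})$. Here
$$T(x)=\min_{u_1,u_2}\big(d(u_1,x_{13})+d(u_1,x_{14})+d(u_1,u_2+\ell(v_1v_2))+d(u_2,x_{23})+d(u_2,x_{24})\big).$$
The function $T'$ is the analogous one for $v_3,v_4$, with arguments $x_{ij}+\ell(v_iv_j)$.

To tabulate $T$, fix $x_{13}$ and $x_{14}$. Let $\alpha(u_2)$ be the minimum over $u_1$ of the first three terms; three runs of Dijkstra's algorithm compute it. Apply Proposition 4.3 with $a=2$. Enter the tables of all members of the cone of $P$ in one array, and spread it globally. By (2.1) this gives $T(x)$ for all $x_{23},x_{24}$, in time $\tilde O(n)$. Treat $T'$ in the same way. By (4.4), the total time is $\tilde O(n^2)$.

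There are no other 2-connected cubic multigraphs with at most four nodes. □

## 5

We begin the proof of Theorem 2.3 by constructing a function on the ring graph whose level cuts are short on average. Indices in the next statement are cyclic.

**Proposition 5.1.** *Let $t\ge2$ and $a\in[-1,1]^t$. There is $\gamma\in[-1,1]$ such that*
$$\sum_{i=1}^t\Big|\frac{a_{i-1}+a_i}2-\gamma\Big|\le t-2.$$
*If $\sum a_i=0$, one may take $\gamma=0$.*

**Proof.** Suppose first that both $1$ and $-1$ occur in $a$. Then $\sum|a_i-a_{i-1}|\ge4$. Since $|x+y|+|x-y|\le2$ for $x,y\in[-1,1]$, the choice $\gamma=0$ works.

The vectors that admit some $\gamma$ form a convex set. It contains the nonconstant vertices of the cube, as just shown, and the two constant ones, with $\gamma=\pm1$. This proves the first assertion.

For the second, it suffices by convexity to check the vertices of the polytope $\{a\in[-1,1]^t:\sum a_i=0\}$. All but at most one coordinate of such a vertex are $\pm1$, so the remaining one is an integer. As the sum is zero, both $1$ and $-1$ occur. □

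Fix a face $\phi_0$ of the ring graph $M$. For each face $\phi$, let $\rho(\phi)$ be its distance from $\phi_0$ in $M^d$ under the lengths $\mu$.

**Proposition 5.2.** *There is a function $g:V(M)\to\mathbb R$ such that*

(5.1) *$|g(z)-\rho(\phi)|\le2K$ whenever the node $z$ lies on the face $\phi$;*

(5.2) *$\sum_{e=zz'\in E(M)}\mu(e)\,|g(z)-g(z')|\le2kK^2$.*

**Proof.** For a segment $\sigma$, let $\bar\rho(\sigma)$ be the mean of $\rho$ over the two faces beside it.

Consider a ring of a $j$-cluster $C$, with nodes $z_1,\dots,z_t$ in cyclic order. Let $\sigma_i$ and $\tau_i$ be the segments at $z_i$ inside and outside the territory. Their lengths are $K-j$ and $K-j+1$. Let $\psi_i$ and $\psi_i'$ be the faces inside and outside the ring edge $z_iz_{i+1}$. The numbers $a_i=\rho(\psi_i)-\rho(\psi'_i)$ lie in $[-1,1]$, and
$$\bar\rho(\sigma_i)-\bar\rho(\tau_i)=\tfrac12(a_{i-1}+a_i).$$

Write $|C|$ for the number of nodes of $C$. Since $H$ is cubic, the rings of $C$ have $3|C|-2|E(C)|$ nodes in all. If $C$ is a tree, it has one ring, with $t=|C|+2$, and we let $\gamma_C$ be the number given by Proposition 5.1. Otherwise its rings have at most $|C|$ nodes in all, and we put $\gamma_C=0$. In both cases, summing over all rings of $C$,
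$$\sum_i|\bar\rho(\sigma_i)-\bar\rho(\tau_i)-\gamma_C|\le|C|.\tag{5.3}$$

Define $\tilde\rho(\sigma)=\bar\rho(\sigma)-\sum\gamma_C$, where the sum runs over the territories that contain $\sigma$. At a crossing put $g(z_i)=\tilde\rho(\sigma_i)$. At a node $v$ of $H$ put $g(v)=\tilde\rho(\sigma)$ for any one of its segments $\sigma$.

The value $g(z)$ is within $L+K/2$ of $\rho$ on the two faces beside the chosen segment. Any other face at $z$ is adjacent to one of these across an edge of length 1. This proves (5.1).

For (5.2), consider first the edges of the ring above. The segments $\sigma_i$ all lie in the same territories. Hence
$$g(z_{i+1})-g(z_i)=\tfrac12(b_i+b_{i+1}),\qquad b_i=\rho(\psi_i)-\rho(\psi_{i-1}).$$
Here $|b_i|\le K-j$ and $\sum b_i=0$. By Proposition 5.1 the ring contributes at most $(t-2)(K-j)$. So all rings of $C$ together contribute at most $|C|(K-j)$.

Next, bound the term of a segment $\sigma$ by charging $\mu(\sigma)\,|g(z)-\tilde\rho(\sigma)|$ to each of its ends $z$. A crossing $z_i$ is charged only by $\tau_i$. By (5.3), the crossings on the rings of $C$ are charged at most $|C|(K-j+1)$ in all.

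At a node of $H$, the three segments have length 1 and lie in the same territories. The values of $\rho$ on the three faces differ pairwise by at most 1, so the values of $\tilde\rho$ differ pairwise by at most $1/2$. Such a node is charged at most 1.

For each $j$, the $j$-clusters partition $V(H)$. The sum in (5.2) is therefore at most
$$|V(H)|\Big(1+\sum_{j=1}^L\big(2(K-j)+1\big)\Big)=|V(H)|K^2\le2kK^2.\qquad\square$$

## 6

We will divide $M$ along short level cuts of $g$. The following proposition treats the part between two consecutive cuts. Merge trees and their width are defined as in Section 2.

**Proposition 6.1.** *Let $M'$ be a connected loopless plane graph with edge lengths $\mu$ in $(0,K]$, and let $o$ be a node for which $M'-o$ is nonempty and connected. Suppose that $\mu(\delta(z))\le\kappa$ for every node $z$, and that every face is within dual distance $h$ of a face at $o$. Then $V(M')\setminus\{o\}$ has a merge tree of width at most $\kappa+3h+2K$.*

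**Proof.** The edge set $O=\delta(o)$ is a cycle of the dual. Let $F$ be a shortest path forest of the dual whose roots are the nodes of this cycle. Write $F(\phi)$ for the path from a face $\phi$ to its root; it has length at most $h$. Adding all but one edge of $O$ to $F$ gives a spanning tree of the dual. Hence the edges outside $F\cup O$ form a spanning tree $T$ of $M'-o$.

Give each node of $T$ a mass equal to the total length of its edges to $o$. Root $T$ at a centroid, so that the subtree of every other node has mass at most $\kappa/2$. We assemble the subtrees from the leaves upward.

Consider a node $z$. List its edges in cyclic order as $e_1,\dots,e_t$, starting after the edge to its parent, if there is one, and omitting that edge. Let $\psi_{l-1}$ and $\psi_l$ be the faces beside $e_l$. Define a node set $S_l$ and an edge set $A_l$ as follows.

- If $e_l\in T$, then $S_l$ is the subtree below $e_l$, and $A_l=\delta(S_l)\cap O$.
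- Otherwise $S_l=\emptyset$ and $A_l=\{e_l\}\cap O$.

The sets $A_l$ are pairwise disjoint. Adding edge sets over GF(2), we have
$$\delta(S_l)=\{e_l\}+F(\psi_{l-1})+F(\psi_l)+A_l.\tag{6.1}$$
This is immediate if $e_l\in F\cup O$. If $e_l\in T$, the sum of the two sides is a subset of $F$ with even degree at every dual node other than a root. Such a set is empty.

Let $I=\{i,\dots,j\}$ be an interval of indices, taken cyclically if $z$ is the root of $T$. Put
$$X_I=\{z\}\cup\bigcup_{l\in I}S_l,\qquad A_I=\bigcup_{l\in I}A_l,\qquad E_I=\delta(z)\setminus\{e_l:l\in I\}.$$
Summing (6.1) gives
$$\delta(X_I)=E_I+F(\psi_{i-1})+F(\psi_j)+A_I.\tag{6.2}$$
The edges of $E_I$ form a dual walk from $\psi_j$ to $\psi_{i-1}$. A cut has even degree at every dual node, so (6.2) shows that $A_I$ has at most two nodes of odd degree. Being a subset of the cycle $O$, it too is covered exactly by one walk.

Start from $\{z\}$ and the empty interval, and enlarge $I$ by one index at a time. In passing to $I'=I\cup\{l\}$, merge $X_I$ with $S_l$ unless $S_l$ is empty. By (6.1) and (6.2), the interface is covered by $E_I$, $A_{I'}$ and three paths of $F$. Write $a(I')=\mu(A_{I'})$ and $b(I')=\sum_{l\in I'}\mu(e_l)$. The five walks have total length at most
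$$3h+K+\big[\mu(\delta(z))+a(I')-b(I')\big].$$
It remains to choose the order of the indices so that the bracket never exceeds $\kappa+K$.

If $z$ is the root, start just after an index at which the prefix sum of $\mu(A_l)-\mu(e_l)$ is largest, and proceed cyclically. Then $a(I')-b(I')\le\max\{0,\mu(O)-\mu(\delta(z))\}$ throughout. The bracket is at most $\kappa$.

If $z$ is not the root, we may assume $t\ge1$. Let $\beta=\sum_{l=1}^t\mu(e_l)\le\kappa$, and call an interval $I$ *bad* if $a(I)>\kappa\, b(I)/\beta$. Some index lies in no bad interval. Otherwise take a minimal cover of the indices by bad intervals. It covers each index at most twice, so summing over it gives $2\sum_l\mu(A_l)>\kappa$. This contradicts the choice of the centroid.

Start at an index that lies in no bad interval. The bracket is then always at most
$$K+\beta\Big(1-\frac{b(I')}\beta\Big)+\kappa\,\frac{b(I')}\beta\le K+\kappa.\qquad\square$$

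**Proof of Theorem 2.3.** Take $\rho$ and $g$ from Section 5, and put $\theta=\sqrt{12k}\,K$. For $x\ge0$, let $\eta(x)$ be the measure of the set of real $r$ for which the cut $\delta(\{z:g(z)\le r\})$ has length greater than $x$. By (5.2),
$$\int_0^\infty\eta(x)\,dx\le2kK^2=\int_0^\theta\frac{\theta-x}3\,dx.$$
So some $x\in[0,\theta]$ has $x+3\eta(x)\le\theta$. Put $\kappa=x+3K$ and $h_0=\eta(x)$. Call $r$ *thin* if its cut has length at most $\kappa$. Every interval longer than $h_0$ contains a thin number.

Fix a node $z_0$ on $\phi_0$, and a shortest path tree of $M^d$ rooted at $\phi_0$. The *descent* of a face is its path to $\phi_0$ in this tree.

A *cell* is a nonempty set $Z\subseteq V(M)\setminus\{z_0\}$ such that both $M[Z]$ and $M-Z$ are connected. Then $\delta(Z)$ is a cycle of $M^d$. The faces on this cycle are the *border faces* of $Z$. The faces with all their nodes in $Z$ are its *inner faces*.

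An *$r$-cell* is a cell with $\mu(\delta(Z))\le\kappa$ whose border faces satisfy $|\rho-r|\le2K$. The descent of an inner face reaches a border face, so every face that touches an $r$-cell has $\rho\ge r-2K$. A cell $Z$ is *tidy* if no descent of a border face uses an edge of $M[Z]$.

For $r\ge2K$ we have $g(z_0)\le r$. Let $Y_r$ be the component containing $z_0$ of the subgraph induced by $\{z:g(z)\le r\}$.

**Claim.** *If $r\ge2K$ is thin, then $V(M)\setminus Y_r$ can be partitioned into tidy $r$-cells.*

*Proof of Claim.* Each component $Z$ of $M-Y_r$ is a cell. Every edge of $\delta(Z)$ joins a node with $g\le r$ to a node with $g>r$. By thinness and (5.1), $Z$ is an $r$-cell.

Suppose that an $r$-cell $Z$ is not tidy. Then some descent contains a subpath that joins two distinct border faces and otherwise runs strictly inside the cycle $\delta(Z)$. This subpath divides $Z$ into two cells. It is a shortest path, so it is no longer than either arc of $\delta(Z)$ between its ends. Both new cuts therefore have length at most $\kappa$. Since $\rho$ is monotone along the subpath, both new cells are $r$-cells. Repeat this step; it must stop, because the number of cells increases. □

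Let $r_0=0$ and $\mathcal Z_0=\{V(M)\setminus\{z_0\}\}$. The one member of $\mathcal Z_0$ is a $0$-cell, because $M$ is 2-connected and $\mu(\delta(z_0))\le3K$. Choose thin numbers
$$r_{i+1}\in[r_i+5K,\ r_i+6K+h_0],$$
and let $\mathcal Z_{i+1}$ be the partition that the Claim gives for $r_{i+1}$. Eventually this partition is empty.

Every $Z'\in\mathcal Z_{i+1}$ lies in one member of $\mathcal Z_i$. To see this, note that all faces touching $Z'$ have $\rho\ge r_i+3K$. By (5.1) the nodes of $Z'$ have $g>r_i$, and none is $z_0$, so they are covered by $\mathcal Z_i$. Also, no edge of $M[Z']$ lies in the cut of an $r_i$-cell, and $M[Z']$ is connected.

We construct merge trees on the members of $\mathcal Z_i$ by downward induction on $i$. Let $Z\in\mathcal Z_i$ contain the members $Z_1,\dots,Z_p$ of $\mathcal Z_{i+1}$. Contract each $Z_l$ to a node, contract the complement of $Z$ to a node $o$, and delete loops. Call the result $M'$. Every node $z$ of $M'$ has $\mu(\delta(z))\le\kappa$. The dual of $M'$ is the subgraph of $M^d$ that remains after erasing everything strictly inside a cycle $\delta(Z_l)$ or strictly outside the cycle $\delta(Z)$.

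Let $\phi$ be a face of $M'$ that is not at $o$. It is a border face of some $Z_l$, or it contains a node of $Y_{r_{i+1}}$. In either case $\rho(\phi)\le r_{i+1}+2K$. Follow its descent to the first border face of $Z$. This path has length at most
$$r_{i+1}-r_i+4K\le h_0+10K.$$
It uses no edge of any $M[Z_l]$, since it would first have to visit a border face of the tidy cell $Z_l$. So it is a path in the dual of $M'$.

Proposition 6.1 now combines the sets $Z_l$ and the other nodes of $Z$ with width at most
$$\kappa+3(h_0+10K)+2K\le\theta+35K.$$
The last merge adds $z_0$. Its interface $\delta(z_0)$ is one walk of length at most $3K$. □

## 7

The *minimum weight clique hypothesis* (see [2]) concerns $N$-node graphs with polynomially bounded integer edge weights. It states that for no fixed $w\ge3$ and $\varepsilon>0$ can a lightest clique on $w$ nodes be found in time $O(N^{w-\varepsilon})$. The case $w=3$ is equivalent to the APSP conjecture [25].

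**Theorem 7.1.** *Fix $k$, and suppose that the planar min $V'$-cut problem with $k$ terminals and polynomially bounded integer weights can be solved in time $O(n^\alpha)$, where $\alpha\ge1$. Then a lightest $w$-clique can be found in time $O(N^{2\alpha})$ in each of the following cases:*

(7.1) *$w=3$ and $k\ge4$;*

(7.2) *$w\ge3$ and $k\ge3w^2/2$.*

*Hence $\alpha\ge3/2$ for $k\ge4$ under the APSP conjecture, and $\alpha\ge\sqrt{k/6}-1/2$ under the minimum weight clique hypothesis.*

As in [22] and [1], we store a table of numbers in small perturbations of the weights of a grid.

**Proposition 7.2.** *Fix a connected bridgeless cubic plane graph $H$ with $k$ faces. At each node $v$, let an arbitrary cost $a_v\in\{0,\dots,U\}$ be given as a function of the three outflows at $v$. Finding a cheapest integer circulation with values in $[-N,N]$ reduces, in time $O(N^2)$, to a planar min $V'$-cut problem with $k$ terminals, $O(N^2)$ nodes, and integer weights polynomial in $N$ and $U$.*

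**Proof.** We construct the dual instance. Put $R=3(N+1)$. Replace each node $v$ by a triangular grid on
$$\{u\in\mathbb Z^3_{\ge0}:u_1+u_2+u_3=R\},$$
in which two points are adjacent when their difference is $\mathbf e_i-\mathbf e_j$. Indices are taken modulo 3.

For $1\le x\le2N+1$, *port* $(i,x)$ is the point with $u_i=x$ and $u_{i+1}=0$. It stands for outflow $x-N-1$ on the $i$th edge at $v$, in clockwise order. Draw every grid so that $x$ increases clockwise along each side. Replace each edge of $H$ by $2N+1$ *links*, which join the ports at its two ends that stand for opposite outflows. The links do not cross. Put one terminal in each face that comes from a face of $H$.

Regard $a_v$ as a function on the grid, by reading $u$ as the outflows $u_i-N-1$ and setting $a_v(u)=0$ when these are out of range. Give every grid edge a large base weight. To the edge from $u$ to $u'=u-\mathbf e_2+\mathbf e_3$, add $a_v(u)-a_v(u')$. Choose the base weight larger than twice the sum of the absolute values of all additions. Give all links a common weight larger than that of all grid edges together. A minimum separation then minimizes first the number of links, next the number of grid edges, and last the sum of the additions.

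A circulation determines a point $u$ in each grid. Join $u$ to each port $(i,u_i)$ by the straight path, which has $u_{i+1}$ edges, and add the corresponding links. This is a separation with one link for each edge of $H$ and $R$ edges in each grid. The additions along the first path telescope to $a_v(u)$, and the other two paths carry none.

Conversely, every separation contains a link for each edge of $H$, since the terminals on the two sides of that edge are distinct. So a minimum separation contains exactly one, and this link lies on one of its cycles. In each grid, each of the three chosen ports $(i,x_i)$ is therefore connected to another, and hence all three are connected.

The separation thus contains edge-disjoint paths in the grid from some point $u$ to the three ports. Comparing coordinates $i+1$ and $i+2$ shows that the $i$th path has at least $u_{i+1}+\max\{0,u_i-x_i\}$ edges. So each grid contributes at least $R$ edges. By minimality each contributes exactly $R$, which forces $u_i\le x_i$ throughout.

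The two values of $x$ at the ends of a link sum to $2N+2$. Summed over all grids, both the $x_i$ and the $u_i$ therefore total $R\,|V(H)|$. Hence $u_i=x_i$ everywhere, and the paths are straight. The minimum separation comes from a circulation, necessarily a cheapest one. □

**Proof of Theorem 7.1.** We must choose $y_1,\dots,y_w\in\{1,\dots,N\}$ to minimize $\sum_{i<j}\omega(y_i,y_j)$. Here $\omega$ is nonnegative after a shift, and prohibitively large on nonedges and on the diagonal. In Proposition 7.2, any condition on the flows at one node can be enforced by large costs. Surplus terminals can be added as pendant nodes.

For (7.1), take $H=K_4$. The flows $y_1,y_2,y_3$ around one triangle can be chosen freely, and they determine the circulation. Each node of the triangle sees two of them. It restricts them to $\{1,\dots,N\}$ and pays their $\omega$-value.

For (7.2), draw $w$ wires from left to right so that every two cross once. Join the left ends by a binary tree and the right ends by another, and connect the two roots by an edge that passes around the drawing. Require the initial flow $y_i$ of each wire to lie in $\{1,\dots,N\}$.

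Replace each crossing by six nodes, in an integer version of the usual exclusive-or crossover [23]. Suppose $y$ enters above and $y'$ below.

1. Two nodes split $y$ into $-y$ and $2y$, and $y'$ into $2y'$ and $-y'$.
2. A third node adds $2y$ and $2y'$, and pays $\omega(y,y')$.
3. A fourth node splits the sum into two equal halves.
4. The last two nodes add one half to $-y$ and the other half to $-y'$.

Then $y'$ leaves above and $y$ leaves below. The resulting graph is plane and cubic, and every edge lies on a cycle. All flows are $O(N)$. The graph has $6\binom w2+2(w-1)$ nodes, and hence $3\binom w2+w+1\le3w^2/2$ faces. Proposition 7.2 gives (7.2).

For the last assertion of the theorem, take $w=\lfloor\sqrt{2k/3}\rfloor$. If this is less than 3, the assertion already follows from $\alpha\ge1$. □
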